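# Short Proofs of the Cycle Formula and of Logarithmic Efficiency for Recurrent Multilevel Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent Multilevel Splitting (RMS), introduced by Bisewski, Crommelin and Mandjes, estimates small steady-state probabilities of a Markov chain. It rests on a cycle formula for the stationary distribution and on a theorem of logarithmic efficiency. We give short, self-contained proofs of both. The cycle formula follows by comparing the tails of a single counting variable at times 0 and 1. Efficiency follows from one application of the Cauchy–Schwarz inequality per level, and holds without two of the original hypotheses.

## 1 Introduction

The long-run fraction of time that a stable system spends in a critical region is often too small to be measured by plain simulation. Let $(X_n)_{n\ge0}$ be a Markov chain on $\mathbb R^d$ with stationary distribution $\mu$, and let $\gamma:=\mu(B)$ be such a fraction. Bisewski, Crommelin and Mandjes (2019), henceforth BCM, cut the path into cycles at its entrances into a set $A$. Their Theorem 1 factorizes $\gamma$ into the frequency of these entrances and the mean time spent in $B$ per cycle. Their RMS algorithm estimates the second factor by splitting, and their Theorem 3 shows that it is logarithmically efficient. This note reproves both theorems and keeps their numbering.

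The factorization is a form of the formula of Kac (1947); see Mijatović and Vysotsky (2018) for general results on entrance chains. BCM obtain it by applying Theorem 10.4.9 of Meyn and Tweedie (2009) to the chain of pairs $(X_{n-1},X_n)$. The shortest direct proofs known to us sort the paths by their most recent visit to a set. Baccelli and Konstantopoulos (2007) do this for a two-sided process, using recurrence in reversed time. Douc et al. (2022) do it at a finite horizon and show that a remainder vanishes in the limit.

Our proof shifts the path once and cancels one common term. It needs no auxiliary chain, reversed time or remainder estimate. Since the last two proofs are already short, the saving over them is modest. The idea of balancing the upward and downward crossings of a level comes from queueing theory (Brill and Posner, 1977; Miyazawa, 1994). For $B=\mathbb R^d$ our argument reduces to the classical calculation for return times (Kac, 1947; Breiman, 1968, Chapter 6). The point is that this calculation still works when only the visits to $B$ are counted.

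The saving is larger for the efficiency theorem. The only earlier proof we know is that of BCM. It identifies the conditional laws of the particle counts, derives the exact variance, and takes the workload from the solution of a constrained optimization problem. We replace these steps by one inequality, (4.3) below.

Expanding a second moment over pairs of particles is standard; see Dean and Dupuis (2009), and Lagnoux and Lezaud (2016) for related exact formulas. The role of balanced growth is also well known (Glasserman et al., 1999; Lagnoux, 2006). What we add is a Cauchy–Schwarz bound that separates reaching $B$ from the time spent there. It makes BCM's assumption on the entrance state into $B$ unnecessary.

Section 2 proves the cycle formula, Section 3 describes the estimator, and Section 4 proves its efficiency. Section 5 gives a summary. Appendix A deals with two matters of convention.

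## 2 Preliminaries

### 2.1 Harris Recurrent Chains

We write $\mathbb P_x$ and $\mathbb P_\mu$ for the law of the chain started at $x$ and from $\mu$, respectively. Throughout, the chain is *positive Harris recurrent*: it has a stationary probability measure $\mu$, and from any starting point it almost surely visits each set of positive $\mu$-measure infinitely often (Tierney, 1994). We need this recurrence only under $\mathbb P_\mu$. Appendix A derives it from the alternative definition in terms of an irreducibility measure.

### 2.2 Recurrency Cycles

Let $A$ and $B$ be measurable sets with $0<\mu(A)<1$. Define the time of the first inward crossing of $A$, and the time spent in $B$ before it:
$$
\sigma:=\inf\{n\ge1: X_{n-1}\notin A,\ X_n\in A\},\qquad R:=\sum_{n=0}^{\sigma-1}\mathbf 1\{X_n\in B\}.
$$
Let $\sigma'$ and $R'$ be the same functions of the shifted path $(X_1,X_2,\dots)$. Put
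$$
C:=\{X_0\notin A,\ X_1\in A\},\qquad \alpha_A:=\mathbb P_\mu(C).
$$
On $C$ a *recurrency cycle* starts at time 1. Its length is $\sigma'$, and it spends $R'$ steps in $B$. These are the variables $L_1$ and $R_1$ of BCM, whose cycle-stationary regime is the law $\mathbb P_\mu(\,\cdot\mid C)$.

**Theorem 1 (Cycle Formula).** *We have $\alpha_A>0$ and $\mathbb E_\mu(\sigma'\mid C)=1/\alpha_A<\infty$. Moreover, with $T_B:=\mathbb E_\mu(R'\mid C)$,*
$$
\mu(B)=\alpha_A\,T_B. \tag{2.1}
$$

*Proof.* Both $A$ and its complement are visited infinitely often, so $\sigma<\infty$ almost surely. Hence $U:=R-\mathbf 1\{X_0\in B\}$, the number of visits to $B$ at times $1,\dots,\sigma-1$, is finite. It equals $0$ on $C$ and $R'$ off $C$. Thus, for every integer $k\ge0$,
$$
\begin{aligned}
\mathbb P_\mu(R>k)&=\mathbb P_\mu(U>k)+\mathbb P_\mu(X_0\in B,\ U=k),\\
\mathbb P_\mu(R'>k)&=\mathbb P_\mu(U>k)+\mathbb P_\mu(C,\ R'>k).
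\end{aligned}
$$
The left-hand sides agree by stationarity, so the last terms agree. Summing the last terms over $k$ gives
$$
\mu(B)=\mathbb E_\mu(R'\mathbf 1_C).
$$
For $B=\mathbb R^d$ this reads $1=\mathbb E_\mu(\sigma'\mathbf 1_C)$, which forces $\alpha_A>0$. Divide both identities by $\alpha_A$. ∎

We compare tails rather than means because $\mathbb E_\mu R$ can be infinite. The argument does not use the Markov property, and it applies to every stationary sequence for which $\sigma<\infty$ almost surely.

## 3 The Splitting Estimator

### 3.1 Levels

Let $\nu:=\mathbb P_\mu(X_1\in\cdot\mid C)$ be the law of the starting point of a cycle. By the Markov property, $T_B=\mathbb E_\nu R$. From now on $\mu(B)>0$, so that $p_B:=\mathbb P_\nu(R>0)$ is positive. Let $R_+$ have the $\mathbb P_\nu$-law of $R$ given $R>0$, and write $\mathrm{RE}^2(R_+):=\operatorname{Var}(R_+)/(\mathbb ER_+)^2$. Then
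$$
\kappa:=1+\mathrm{RE}^2(R_+)=\frac{p_B\,\mathbb E_\nu R^2}{T_B^2}. \tag{3.1}
$$

Fix a measurable *importance function* $H:\mathbb R^d\to[0,1]$ that vanishes on $A$ and equals 1 precisely on $B$. Given levels $0=\ell_0<\dots<\ell_m=1$, put
$$
\tau_k:=\inf\{n\ge0:H(X_n)\ge\ell_k\},\qquad D_k:=\{\tau_k<\sigma\},\qquad p_k:=\mathbb P_\nu(D_k\mid D_{k-1}).
$$
The events $D_k$ decrease from the sure event to $D_m=\{R>0\}$, so $p_B=p_1\cdots p_m$.

The set $B$ is not visited before $\tau_k$. The strong Markov property therefore gives, for all $x$ and $k$,
$$
\mathbb E_x f(R)=\mathbb E_x\big(\mathbf 1_{D_k}\,\mathbb E_{X_{\tau_k}}f(R)\big)\qquad\text{whenever } f\ge0,\ f(0)=0. \tag{3.2}
$$

### 3.2 Estimation of $T_B$ and $\gamma$

Choose an integer $n_0\ge1$ and *splitting factors* $n_1,\dots,n_m\ge1$. The following is Algorithm 1 of BCM in recursive form.

**Algorithm 1 (Multilevel Splitting).** A path launched in stage $k$ receives a score $Z_k$.

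1. If $k=m$, run the path until $\sigma$ and set $Z_m:=R$.
2. If $k<m$, run it until $\min\{\tau_{k+1},\sigma\}$. If $D_{k+1}$ fails, set $Z_k:=0$. Otherwise launch $n_{k+1}$ independent paths in stage $k+1$ from $X_{\tau_{k+1}}$, and let $Z_k$ be the sum of their scores divided by $n_{k+1}$.

The estimator $\widehat T_B$ is the average score of $n_0$ independent paths launched in stage 0 from $\nu$.

A non-integer factor $n$ has its usual meaning: the number $N$ of paths is drawn independently from $\{\lfloor n\rfloor,\lceil n\rceil\}$ with mean $n$. Since $N-1\le n$, we always have
$$
\mathbb E\,N(N-1)\le n^2. \tag{3.3}
$$
We need the following standard fact, in which $\mathbb E_xZ_k$ is the mean score of a path launched from $x$.

**Theorem 2 (Unbiasedness).** *For all $x$ and $k$ we have $\mathbb E_xZ_k=\mathbb E_xR$. In particular, $\mathbb E\widehat T_B=T_B$.*

*Proof.* For $k=m$ this is Step 1. Step 2 gives $\mathbb E_xZ_{k-1}=\mathbb E_x(\mathbf 1_{D_k}\mathbb E_{X_{\tau_k}}Z_k)$, so the claim follows from (3.2) by backward induction. ∎

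The RMS estimator is $\widehat\gamma:=\widehat\alpha_A\widehat T_B$. Here $\widehat\alpha_A\in[0,1]$ is the fraction of steps in a preliminary simulation that are inward crossings of $A$. If $\widehat\alpha_A$ is unbiased and independent of $\widehat T_B$, then $\widehat\gamma$ is unbiased. The efficiency bound below needs neither property.

## 4 Choice of Parameters and Efficiency

### 4.1 Simplified Setting

As in BCM, each launched path costs one unit. The *workload* $W(\widehat T_B)$ is thus the expected number of launched paths, and $W(\widehat\gamma)=W(\widehat\alpha_A)+W(\widehat T_B)$. We also use their first assumption, which they take from Amrein and Künsch (2011):

**(I)** $\quad\mathbb P_\nu(D_k\mid D_{k-1},X_{\tau_{k-1}})=p_k$ almost surely, for $k=1,\dots,m$.

Their Assumption (II) requires the time spent in $B$ to be independent of the entrance state into $B$. We do not impose it.

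Let $\rho>0$ be a fixed accuracy, and let $c\approx0.6275$ solve $e^{1/c}=2c/(2c-1)$. The parameters of BCM are
$$
\begin{gathered}
m=\lceil c\,|\log p_B|\rceil,\qquad p_1=\dots=p_m=p_B^{1/m},\qquad n_k=1/p_{k+1}\quad(1\le k<m),\\
n_0=\left\lceil\frac{1}{\rho\sqrt{2c-1}}\Big(\frac{c\,|\log p_B|}{\sqrt{2c-1}}+\mathrm{RE}(R_+)\Big)\right\rceil,\qquad
n_m=\max\Big\{1,\ \frac{2c\,\mathrm{RE}(R_+)}{\sqrt{2c-1}}\Big\}.
\end{gathered} \tag{4.1}
$$
BCM state them as real numbers. The ceilings and the maximum make the algorithm executable; Appendix A discusses rounding further. Note that $p_k\ge p_{\rm opt}:=e^{-1/c}\approx0.2032$, with equality when $c\,|\log p_B|$ is an integer.

### 4.2 Logarithmic Efficiency

Consider sets $B=B_u$ with $0<\gamma=\mu(B_u)\to0$ as $u\to\infty$. The set $A$ and the estimator $\widehat\alpha_A$ stay fixed, and we suppress $u$ in the notation. The estimator $\widehat\gamma$ is *logarithmically efficient* if
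$$
W(\widehat\gamma)\operatorname{Var}(\widehat\gamma)/\gamma^{2-\varepsilon}\to0\qquad\text{for every }\varepsilon>0.
$$

**Theorem 3 (Logarithmic Efficiency).** *Suppose that (I) holds for every $u$ and that, for some $\delta>0$,*
$$
\limsup_{u\to\infty}\mathrm{RE}(R_+)<\infty,\qquad \lim_{u\to\infty}T_B\,p_B^{-\delta}=0. \tag{4.2}
$$
*Then, with the parameters (4.1),*
$$
W(\widehat\gamma)\operatorname{Var}(\widehat\gamma)=O(\gamma^2\log^2\gamma).
$$
*In particular, $\widehat\gamma$ is logarithmically efficient.*

These are the hypotheses of BCM without Assumption (II) and without the independence of $\widehat\alpha_A$ and $\widehat T_B$.

*Proof.* Let $\nu_k(\mathrm dx):=\mathbb P_\nu(D_k,\ X_{\tau_k}\in\mathrm dx)$, and put
$$
s_k:=\int\nu_k(\mathrm dx)\,\mathbb E_xZ_k^2 .
$$
By the strong Markov property, a path started from $\nu_{k-1}$ arrives at level $k$ according to $\nu_k$. Iterating (I) therefore gives $\mathbb P_x(R>0)=p_{k+1}\cdots p_m$ for $\nu_k$-almost every $x$. For these $x$, the Cauchy–Schwarz inequality yields
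$$
(\mathbb E_xR)^2\le p_{k+1}\cdots p_m\,\mathbb E_xR^2 .
$$
Also, $\int\nu_k(\mathrm dx)\,\mathbb E_xR^2=\mathbb E_\nu R^2$ by (3.2). In particular $s_m=\mathbb E_\nu R^2$.

Now square the sum in Step 2. Given their common starting point $x$, its terms are independent with mean $\mathbb E_xR$, by Theorem 2. Using (3.3) for the cross terms, we obtain for $1\le k\le m$
$$
s_{k-1}\ \le\ \frac{s_k}{n_k}+\int\nu_k(\mathrm dx)\,(\mathbb E_xR)^2\ \le\ \frac{s_k}{n_k}+p_{k+1}\cdots p_m\,\mathbb E_\nu R^2 . \tag{4.3}
$$
Iterate this inequality. Since $1/(n_1\cdots n_{k-1})=p_2\cdots p_k$, every level contributes the same amount:
$$
\mathbb E_\nu Z_0^2=s_0\le\Big(m+\frac1{n_m}\Big)p_2\cdots p_m\,\mathbb E_\nu R^2\le\frac{(m+1)\,\kappa}{p_1}\,T_B^2, \tag{4.4}
$$
where the last step uses (3.1) and $n_m\ge1$.

It remains to insert orders of magnitude. By Theorem 1, $p_B\le T_B=\gamma/\alpha_A\to0$. By (4.1) and (4.2), both $m$ and $n_0$ are of exact order $|\log p_B|$, while $\kappa$, $1/p_1$ and $n_1,\dots,n_m$ are uniformly bounded for large $u$. As $0\le\widehat\alpha_A\le1$, (4.4) gives
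$$
\operatorname{Var}(\widehat\gamma)\le\mathbb E\widehat T_B^2\le T_B^2+s_0/n_0=O(\gamma^2).
$$
Stage 0 launches $n_0$ paths. Stage $k\ge1$ launches on average $n_0\cdots n_k\,p_1\cdots p_k=n_0p_1n_k$ paths. Hence
$$
W(\widehat\gamma)=O(n_0m)=O(\log^2p_B).
$$
Finally, (4.2) gives $\gamma\le T_B\le p_B^{\delta}$ for large $u$, so $|\log p_B|\le|\log\gamma|/\delta$. ∎

## 5 Summary

The cycle formula follows from the fact that the number of visits to $B$ remaining in the current cycle has the same law at times 0 and 1. Logarithmic efficiency follows because each of the $O(|\log p_B|)$ levels adds a bounded amount to the cost and to the relative second moment of a single run. The proof uses only the relation $n_kp_{k+1}=1$ and the orders of magnitude of the parameters. The optimality of the constants in (4.1) is a separate result of BCM, which we neither use nor reprove.

## Appendix A: Technical Results

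**The definition of Harris recurrence.** Meyn and Tweedie (2009) formulate recurrence with a nonzero irreducibility measure $\psi$: each set of positive $\psi$-measure is almost surely visited infinitely often. This implies the property used in Section 2, as follows.

Let $\mu(E)>0$, let $I:=\{X_n\in E\text{ infinitely often}\}$, and put $h(x):=\mathbb P_x(I)$. By Lévy's zero–one law,
$$
h(X_n)=\mathbb P_\mu(I\mid X_0,\dots,X_n)\to\mathbf 1_I\qquad \mathbb P_\mu\text{-almost surely}.
$$
One of the sets $\{h\ge\frac12\}$ and $\{h<\frac12\}$ has positive $\psi$-measure and is thus visited infinitely often. Hence $\mathbb P_\mu(I)$ is 1 or 0. Since $\mathbb P_\mu(I)\ge\limsup_n\mathbb P_\mu(X_n\in E)=\mu(E)>0$, it is 1.

**Rounding the splitting factors.** Randomized splitting can be avoided. Take $p_2=\dots=p_m=1/5$, $p_1\in[1/5,1)$ and $n_1=\dots=n_{m-1}=5$, which determines $m$, and round $n_m$ up. The proof of Theorem 3 applies unchanged.

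However, one cannot round $1/p_{\rm opt}\approx4.92$ to 5 while keeping $p_k=p_{\rm opt}$ and $m=c\,|\log p_B|$. Stage $m-1$ would then launch $n_0(5p_{\rm opt})^{m-1}$ paths on average. Since $Z_0$ vanishes off $D_1$, the Cauchy–Schwarz inequality gives
$$
\operatorname{Var}(\widehat T_B)\ge(1/p_{\rm opt}-1)\,T_B^2/n_0 .
$$
For an independent, unbiased $\widehat\alpha_A$ we have $\operatorname{Var}(\widehat\gamma)\ge\alpha_A^2\operatorname{Var}(\widehat T_B)$. Thus $W(\widehat\gamma)\operatorname{Var}(\widehat\gamma)/\gamma^2$ is at least a positive constant times
$$
p_B^{-\eta}\ge(\alpha_A/\gamma)^{\eta},\qquad \eta:=c\log(5p_{\rm opt})\approx0.01 .
$$
This loss is small in practice, but it rules out logarithmic efficiency. Theorem 3 must therefore be read with the relation $n_kp_{k+1}=1$ preserved, as in (4.1). This agrees with the findings of Glasserman et al. (1999).
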